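# Constructing Edmonds' Disjoint Branchings in Parallel: Eulerian Graphs and Few Branchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Edmonds' theorem characterizes the directed graphs that contain $k$ edge-disjoint branchings with given root sets. Gurjar and Rathi tested its condition in parallel by minimizing a linearly representable submodular function, but the test does not produce the branchings. We construct them in two settings.

First, a maximum packing of arborescences with a given root can be found in RNC in every Eulerian directed graph, however large the packing is. This includes undirected graphs in which each edge may be used once in each direction. Second, in an arbitrary directed graph of size $n$, the $k$ branchings can be found in deterministic parallel time $k^5\log^{O(1)}n$ with polynomially many processors. This is NC for polylogarithmic $k$.

The main tool is a method for splitting off many vertices simultaneously. In an Eulerian graph, it removes all non-terminal vertices in NC while preserving the minimum edge-connectivity between terminals. The case of arbitrary directed graphs with large $k$ remains open.

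## 1 Introduction

A *branching* in a directed graph $G(V,E)$ is a set of edges that contains no cycle and enters each vertex at most once. The vertices it does not enter are its *roots*. A branching whose only root is $r$ is an *$r$-arborescence*. Let $\rho(X)$ be the number of edges entering $X\subseteq V$. Edmonds [7] proved that $G$ has edge-disjoint branchings with root sets $R_1,\dots,R_k$ if and only if

$$\rho(X)\ \ge\ |\{c : R_c\cap X=\emptyset\}|\qquad\text{for every non-empty } X\subseteq V. \tag{1}$$

In particular, the maximum number of edge-disjoint $r$-arborescences equals the minimum cut separating some vertex from $r$.

**Parallel complexity of packing branchings.** Gurjar and Rathi [9] showed that (1) can be tested in RNC, by a reduction to linearly representable submodular minimization. They did the same for covering a graph by $k$ arborescences. Flows with small capacities and linear matroid intersection have since been placed in NC by Chatterjee, Ghosh, Gurjar, Raj and Thierauf [4].

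These methods stop short of the branchings themselves. Matroid intersection finds their union and partitions it into undirected forests. One of these forests may enter a vertex twice, and forbidding this is a third matroid constraint.

Parallel algorithms are known for one optimal branching [17] and for packing spanning trees in undirected graphs [20]. Directed $s$-$t$ numberings [5] give a randomized approach to two arborescences. To our knowledge, no algorithm with polylogarithmic parallel time was known for three arborescences, even in Eulerian graphs. For sequential algorithms, see [3] and the recent almost-linear-time results [12, 21].

**Splitting off.** Let $T$ be a set of *terminals*, and suppose every other vertex is *balanced*, that is, has equal in-degree and out-degree. A *complete splitting* pairs the incoming and outgoing edges at each non-terminal. The edges then form trails between terminals, and possibly some closed trails. The *split graph* has vertex set $T$ and one edge for each trail between terminals.

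Splittings that preserve connectivity exist by theorems of Lovász, Mader, Frank and Jackson [16, 19, 8, 11]. They also give inductive constructions of arborescences [19, 1, 3]. The classical proofs choose one pair of edges at a time, and each choice restricts the later ones.

### Our contributions

Throughout, $n$ is the size of the input, with parallel edges listed separately. All algorithms use polynomially many processors.

**Theorem 1 (Eulerian graphs).** *Let $G(V,E)$ be a directed graph in which every vertex other than $r$ has in-degree at least its out-degree. If $\rho(X)\ge k$ for every non-empty $X\subseteq V\setminus\{r\}$, then $k$ edge-disjoint $r$-arborescences can be constructed in RNC.*

There is no bound on $k$ in Theorem 1. The next result has no condition on the degrees and allows arbitrary root sets.

**Theorem 2 (Few branchings).** *Given a directed graph and sets $R_1,\dots,R_k$ satisfying (1), edge-disjoint branchings with these root sets can be constructed in deterministic parallel time $k^5\log^{O(1)}n$.*

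Theorem 1 rests on a parallel splitting theorem.

**Theorem 3 (Splitting off).** *Let $D$ be an Eulerian directed graph with $k$ edge-disjoint paths from any terminal to any other. A complete splitting whose split graph is $k$-edge-connected can be found in NC.*

### Further applications

**Corollary 4.**

1. *For polylogarithmic $k$, a cover of the edges of a directed graph by $k$ $r$-arborescences can be found in NC whenever one exists.*
2. *Let $D$ be as in Theorem 3 and let $r$ be a terminal. One can find in RNC $k$ edge-disjoint trees, directed away from $r$, each containing all terminals.*
3. *Suppose any two terminals of an undirected graph are joined by $k$ edge-disjoint paths. One can find in RNC $k$ trees as in item 2 that together use each edge at most once in each direction.*

Theorem 2 and item 1 make both applications of [9] constructive for polylogarithmic $k$.

### Techniques

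We replace each non-terminal by an array of two-state switches and start from an arbitrary setting. A minimum-cost flow finds a minimal set of switches that must be left undecided in order to meet a cut requirement. Each of these switches is then *forced* to take its other state, so all of them can be flipped at once (Lemma 9).

Undoing a splitting is a separate difficulty when the removed vertices are adjacent. We order them randomly and let them repair their choices simultaneously. A potential argument shows that the repairs die out in $O(\log^2n)$ steps.

Several ingredients come from earlier work. The uncrossing step in Lemma 9 is the classical one behind the splitting theorems; see [1]. The recursion on terminals in Lemma 11 follows the multiflow algorithm of [10] and the isolating cuts of [14]. Iterating local updates to reach the outcome of a sequential random process is in the spirit of [15]. The closest parallel result on splitting that we know is Benczúr's RNC algorithm for undirected connectivity augmentation [2].

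## 2 Preliminaries

Graphs may have parallel edges, and loops are discarded. We call $[k]=\{1,\dots,k\}$ the set of *colors*. Put $C(v)=\{c:v\in R_c\}$ and $C(X)=\bigcup_{v\in X}C(v)$. Condition (1) then reads $\rho(X)+|C(X)|\ge k$. The function $|C(X)|$ is monotone and submodular.

**Lemma 5 ([4]).** *With polynomially bounded integer weights, one can find in NC a minimum-weight perfect matching in a bipartite graph, and a minimum-weight common base of two matroids represented over $\mathbb Q$.*

By the standard reductions, minimum-cost integral flows with polynomially bounded capacities and costs can be found in NC. So can inclusion-minimal minimum cuts.

We also use NC algorithms for shortest paths and for maximal independent sets [18]. An Eulerian directed graph can be decomposed into simple cycles in NC. To do so, add loops to make it regular of degree a power of two, and partition the associated bipartite graph into perfect matchings [13].

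**Lemma 6 (Lovász [16], Cherkassky [6]).** *Let $Q$ be a set of vertices in an undirected graph with even degrees. There are edge-disjoint paths, each joining two distinct vertices of $Q$, with the following property. For every $q\in Q$, the number of paths ending at $q$ equals the minimum cut between $q$ and $Q\setminus\{q\}$.*

## 3 Parallel splitting off

We first develop the flipping lemma. We then apply it to Eulerian graphs, and to arbitrary graphs whose non-terminal parts are small.

### 3.1 Switch networks

Let $D$ be a directed graph with terminal set $T$ and balanced non-terminals. Terminals, and non-terminals of in-degree one, may carry colors.

A *switch* has two in-ports $a_1,a_2$ and two out-ports $b_1,b_2$. It is either *straight*, with edges $a_1b_1,a_2b_2$, or *crossed*, with edges $a_1b_2,a_2b_1$. Each port is also incident with exactly one *ordinary* edge, which enters an in-port or leaves an out-port.

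Replace each non-terminal of in-degree $j\ge2$ by the bubble-sort network on $j$ wires, using switches as comparators. This array is acyclic and realizes every bijection between its incoming and outgoing edges. The *nodes* of the resulting network are the ports and the vertices that were not replaced. A *setting* $s$ chooses a state for each switch, and thus defines a complete splitting.

A switch may also be *open*. If a node set $X$ contains $\alpha$ of its in-ports and $\beta$ of its out-ports, an open switch contributes $\min\{2-\alpha,\beta\}$ to $\rho(X)$. This is the cut function obtained by joining the four ports through a central vertex.

Write $\rho_{s,Z}$ for the cut function when the switches in $Z$ are open and the others follow $s$. Write $\rho_s$ when none is open, and $\rho_*$ when all are. Let $f=\rho+|C(\cdot)|$, with the same subscripts. Checking the cases gives the following rule.

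> **(O)** Opening a switch raises $\rho(X)$ by one if one of its two edges has both ends in $X$ and the other has both ends outside $X$. Otherwise $\rho(X)$ is unchanged.

Edge-disjoint paths of $D$ can be routed through the arrays. By Menger's theorem, the all-open network therefore inherits the connectivity conditions of $D$ used below. Ports count as balanced nodes.

**Lemma 7.** *For $\rho=\rho_{s,Z}$ and any node sets $X,Y$,*

$$\rho(X)+\rho(Y)\ge\rho(X\cap Y)+\rho(X\cup Y).$$

*If all nodes of $X\cap Y$ are balanced, then also*

$$\rho(X)+\rho(Y)\ge\rho(X\setminus Y)+\rho(Y\setminus X).$$

*Each inequality is strict if some open switch has one port in each of the four regions determined by $X$ and $Y$.*

*Proof.* Let $d(X)$ be the undirected cut function, in which an open switch with $i$ ports in $X$ contributes $\min\{i,4-i\}$. Let $\iota(X)$ be the sum of in-degree minus out-degree over $X\cap T$. We have

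$$2\min\{2-\alpha,\beta\}=\min\{\alpha+\beta,\,4-\alpha-\beta\}+\beta-\alpha,$$

and hence $2\rho=d+\iota$.

Each term of $d$ is symmetric and submodular, so it satisfies both inequalities. The modular function $\iota$ satisfies the first with equality, and also the second when $\iota(X\cap Y)=0$. Finally, a switch with one port in each region contributes $4$ to the left side and $2$ to the right side of either inequality for $d$. ∎

**Definition 8.** A *demand* $p$ assigns an integer or $-\infty$ to each node set. The network $(s,Z)$ *covers* $p$ if $\rho_{s,Z}\ge p$. The demand is *uncrossable* if every pair $X,Y$ with finite demands satisfies at least one of the following:

- $p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)$;
- all nodes of $X\cap Y$ are balanced, and $p(X)+p(Y)\le p(X\setminus Y)+p(Y\setminus X)$.

**Lemma 9 (Flipping lemma).** *Let $p$ be uncrossable. Suppose $(s,Z)$ covers $p$, but $(s,Z\setminus\{z\})$ does not, for every $z\in Z$. Then the setting obtained from $s$ by flipping all switches of $Z$ covers $p$.*

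*Proof.* We first show that, in any network covering $p$, an open switch can be given some state without violating $p$. Suppose both states fail. By (O), there are sets $X,Y$ with $\rho(X)=p(X)$ and $\rho(Y)=p(Y)$ of the following form. Among the ports of the switch, $X$ contains exactly the ends of one straight edge, and $Y$ contains exactly the ends of one crossed edge. The four ports thus lie in four different regions.

Let $X',Y'$ be the pair of sets supplied by Definition 8. Lemma 7 gives

$$p(X)+p(Y)=\rho(X)+\rho(Y)>\rho(X')+\rho(Y')\ge p(X')+p(Y'),$$

a contradiction.

Closing the switches of $Z$ one at a time therefore gives a setting $s'$ that covers $p$ and agrees with $s$ outside $Z$. If $s'$ agreed with $s$ at some $z\in Z$, we would have $\rho_{s,Z\setminus\{z\}}\ge\rho_{s'}\ge p$. This contradicts the assumption, so $s'$ flips all of $Z$. ∎

For a single flow requirement, a suitable $Z$ is easy to find.

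**Lemma 10.** *Let $L,L'$ be disjoint sets of terminals. Suppose $f_*(X)\ge j$ for all $X$ that contain $L$ and avoid $L'$. Given $s$, a smallest $Z$ for which $f_{s,Z}$ has the same property can be found in NC.*

*Proof.* Let $L'$ have unlimited supply. Let each color supply one unit, which may enter at any node carrying that color. The required property says that a flow of value $j$ can reach $L$.

Keep the edges of $s$ at cost zero. At each switch add a central vertex, with cost one per unit passing through it. Each port carries at most one unit. If two units pass through a center, they can use the two edges of that switch instead. Hence the minimum cost of a flow of value $j$ is the minimum size of $Z$, and the centers used by an optimal integral flow form such a set. ∎

### 3.2 Eulerian graphs

We prove Theorem 3. There are no colors here, all nodes are balanced, and $\rho$ is symmetric.

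Fix $r\in T$. We maintain a set $Q$ of *sources*, with $r\in Q\subseteq T$, and a setting $s$ such that

$$\rho_s(X)\ge k\quad\text{whenever } X\cap T\ne\emptyset \text{ and } X\cap Q=\emptyset. \tag{2}$$

Initially $Q=T$ and $s$ is arbitrary. The next two lemmas shrink $Q$ by a constant factor. We call $X\cap Q$ the *trace* of $X$.

**Lemma 11.** *If $|Q|\ge2$ and $s$ satisfies (2), one can find in NC a setting that satisfies (2) and has $\rho(X)\ge k$ for every $X$ whose trace is a singleton.*

*Proof.* Form a balanced binary tree of subsets of $Q$, with $Q$ at the top and singletons at the leaves. For a member $L$, let $\mu(L)$ be the minimum of $\rho_*$ over sets with trace $L$. By the hypothesis of Theorem 3, $\mu(\{q\})\ge k$.

For a family $\mathcal F$ of members of the tree, define a demand by

$$p_{\mathcal F}(X)=\begin{cases}\mu(L)&\text{if } X\cap Q=L\in\mathcal F,\\ k&\text{if } X\cap Q=\emptyset\text{ and }X\cap T\neq\emptyset,\\ -\infty&\text{otherwise.}\end{cases}$$

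This demand is uncrossable:

- For two nested non-empty traces, use intersection and union. For two disjoint non-empty traces, use the differences.
- If $Y$ has empty trace, use intersection and union when $X\cap Y$ contains a terminal, and the differences otherwise.

The initial setting covers $p_\emptyset$. We add the members of the tree to $\mathcal F$ from the top down, using two stages per level. One stage adds all left children of the members at that level, and the other adds all right children.

Consider one stage. For every child $L$ being added, use Lemma 10 to find a smallest $Z_L$ such that $\rho_{s,Z_L}\ge\mu(L)$ on sets with trace $L$. Put $Z=\bigcup_LZ_L$. Then $(s,Z)$ covers the new demand. We show that every switch of $Z$ is needed.

For the parent $P$ of $L$, let $W_P$ be the inclusion-minimal minimizer of $\rho_*$ among sets with trace $P$. For $P=Q$, take all nodes instead.

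*The sets $W_P$ in one stage are disjoint.* By Lemma 7, both $W_P\setminus W_{P'}$ and $W_{P'}\setminus W_P$ are again minimizers, so minimality applies.

*No switch has ports in two of these sets.* If $W_P$ contained just one or two ports of a switch, deleting them would not increase the undirected cut function $d=2\rho_*$. So $W_P$ contains either no ports of a switch or at least three.

*Only subsets of $W_P$ matter for $L$.* Either $P=Q$, or $s$ already meets the demand $\mu(P)$. In both cases, for every $Z'$, the set $W_P$ minimizes $\rho_{s,Z'}$ among sets with trace $P$. If $X$ has trace $L$, then $X\cup W_P$ has trace $P$. Submodularity gives

$$\rho_{s,Z'}(X\cap W_P)\le\rho_{s,Z'}(X).$$

Consequently, for every $z\in Z_L$ there is a set $X\subseteq W_P$ with trace $L$ and $\rho_{s,Z_L\setminus\{z\}}(X)<\mu(L)$. In particular, $z$ has a port in $W_P$. The switches chosen for other children have no port in $W_P$, so $\rho_{s,Z\setminus\{z\}}(X)<\mu(L)$ as well.

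By Lemma 9, flipping $Z$ completes the stage. After $O(\log n)$ stages all singletons belong to $\mathcal F$. ∎

**Lemma 12.** *Let $s$ be the setting given by Lemma 11. One can delete in NC at least $(|Q|-1)/8$ sources other than $r$ while preserving (2).*

*Proof.* Choose $A\subseteq Q\setminus\{r\}$ by including each source with probability $1/4$, pairwise independently. By a minimum cut computation, find a set $W$ minimizing

$$g(X)=2\rho_s(X)-k|X\cap A|$$

among sets whose trace is contained in $A$. We delete the sources in $A'=A\setminus W$.

Let the trace of $X$ be contained in $A'$. Then $X\cap W$ contains no source, and

$$g(X)\ge g(X\cap W)+g(X\cup W)-g(W)\ge0 .$$

So $\rho_s(X)\ge k$ if $X$ contains at least two sources. Lemma 11 handles the sets with one source or none. Thus (2) holds for $Q\setminus A'$.

To bound $|A'|$, apply Lemma 6 to the undirected graph underlying the network with setting $s$. At least $2k$ of the resulting paths end at each source. Independently of $A$, select $2k$ of them at each $q\ne r$. Let $\nu$ count the pairs consisting of a source and a path selected at it, such that both ends of the path lie in $A$. Then $\mathbb E[\nu]\le 2k(|Q|-1)/16$.

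A path selected at $q\in W\cap A$ whose other end is outside $A$ must leave $W$. Together with $g(W)\le g(\emptyset)=0$, this gives

$$2k|W\cap A|-\nu\ \le\ 2\rho_s(W)\ \le\ k|W\cap A|.$$

Hence $|W\cap A|\le\nu/k$, and $\mathbb E|A'|\ge(|Q|-1)(1/4-1/8)$. We try all points of a polynomial-size pairwise independent sample space in parallel and keep the best. ∎

*Proof of Theorem 3.* After $O(\log n)$ applications of Lemmas 11 and 12, we have $Q=\{r\}$. Given a non-empty $X\subseteq T\setminus\{r\}$, add to it the interior nodes of all trails ending in $X$. The value of $\rho_s$ on this set is the number of edges entering $X$ in the split graph, and it is at least $k$ by (2). The split graph is Eulerian, so it is $k$-edge-connected. ∎

### 3.3 Arbitrary graphs with small non-terminal parts

We now allow colors and unbalanced terminals. In the split graph, the colors on the interior of a trail are added to the terminal at which it ends.

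**Lemma 13.** *Suppose that the non-terminals of $D$ are balanced, that $D-T$ is acyclic, and that each weakly connected component of $D-T$ has at most $h$ terminal neighbors, where $h\geq1$. Suppose also that $\rho(X)+|C(X)|\ge k$ for every $X$ meeting $T$. A complete splitting whose split graph satisfies (1) can be found in deterministic parallel time $hk^2\log^{O(1)}n$.*

*Proof.* For $Q\subseteq T$, let $p_Q(X)=k-|C(X)|$ if $X$ meets $T$ and avoids $Q$, and let $p_Q(X)=-\infty$ otherwise. This demand is uncrossable. If $X\cap Y$ contains a terminal, use the submodularity of $|C(\cdot)|$. Otherwise use the differences and its monotonicity.

We maintain a setting $s$ covering $p_Q$, starting from $Q=T$. Once $Q=\emptyset$, the split graph satisfies (1), by the argument in the proof of Theorem 3. It suffices to remove an $\Omega(1/(hk^2))$ fraction of $Q$ in NC.

**Local repairs.** For each $q\in Q$, find by Lemma 10 a smallest $Z_q$ such that $f_{s,Z_q}\ge k$ on sets with trace $\{q\}$. Fix a corresponding integral flow of value $k$. At most $k$ other sources supply this flow.

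For $z\in Z_q$, let $X_z$ be the inclusion-minimal minimizer of $f_{s,Z_q\setminus\{z\}}$ among sets with trace $\{q\}$. By (O), its value is $k-1$, and it rises to $k$ when $z$ is opened. In particular, one edge of $z$ lies inside $X_z$. Put $U_q=\bigcup_{z\in Z_q}X_z$. A union of minimum cuts is a minimum cut, so

$$f_s(U_q)\le f_{s,Z_q}(U_q)\le k. \tag{3}$$

Say that a trail with non-empty interior *touches* $q$ if it has a node in $U_q$ or passes through a switch of $Z_q$. We need three bounds.

*(a) The set $U_q$ shares a terminal with $U_{q'}$ for at most $k$ other sources $q'$.* For each such $q'$, choose one of its sets $X_z$ that shares a terminal with $U_q$. It has $f_s(X_z)\le k-1$. Add these sets to $U_q$ one at a time. Each meets the current union in a set that has a terminal and no source, and that therefore has $f_s\ge k$. By submodularity, each addition lowers $f_s$ by at least one. Now use (3) and $f_s\ge0$.

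*(b) A trail touches at most $h(k+1)$ sources.* Its interior lies in the part of the network coming from one component $K$ of $D-T$. If some $X_z$ meets this part, it contains a terminal neighbor of $K$. Otherwise deleting the part from $X_z$ would not increase $f$, contrary to minimality. So if the trail touches $q$, then $U_q$ contains a terminal neighbor of $K$. By (a), each terminal lies in at most $k+1$ of the sets $U_q$.

*(c) At most $k$ trails touch $q$ and start outside $U_q$.* Such a trail may enter $U_q$, and then it contributes to $\rho_s(U_q)$. Otherwise it avoids $U_q$ and passes through some $z\in Z_q$. The other edge of $z$ then lies inside $U_q$, so opening $z$ contributes one by (O). These contributions are distinct, and (3) bounds their total.

**Combining repairs.** Two sources *conflict* if some trail touches both, or if one supplies the flow of the other. A trail touching $q$ and $q'$ either starts in $U_q\cap U_{q'}$, or is counted by (c) for one of them. So (a)–(c) show that there are $O(hk^2|Q|)$ conflicting pairs. A maximal independent set among the sources of at most twice the average degree gives a conflict-free set $A$ of size $\Omega(|Q|/(hk^2))$.

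Put $Z=\bigcup_{q\in A}Z_q$. The flow to each $q\in A$ is supplied only by colors and by $Q\setminus A$. Hence $(s,Z)$ covers $p_{Q\setminus A}$.

For distinct $q,q'\in A$, no switch of $Z_{q'}$ has a port in $U_q$, since the trail through that port would touch both. Thus, for $z\in Z_q$, the set $X_z$ violates $p_{Q\setminus A}$ in $(s,Z\setminus\{z\})$. By Lemma 9, flipping $Z$ gives a setting that covers $p_{Q\setminus A}$. ∎

## 4 Reduction from packing to splitting off

Both packing algorithms repeatedly split off a large set of vertices, solve the smaller instance, and lift its solution. We represent a packing by giving each edge at most one color.

### 4.1 Eulerian graphs

Let $G$ be Eulerian and $k$-edge-connected, and let $\deg(v)\ge k$ denote the in-degree of $v$. Call $S\subseteq V\setminus\{r\}$ *sparse* if each $v\in S$ is joined to $S$ by at most $\deg(v)/2$ edges, counting both directions. Put $T=V\setminus S$.

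**Lemma 14 (Lifting lemma).** *Given a sparse set $S$, a complete splitting at $S$, and $k$ edge-disjoint $r$-arborescences of the split graph, one can find $k$ edge-disjoint $r$-arborescences of $G$ in RNC. The failure probability is $O(n^{-2})$.*

We describe the algorithm, and then prove its correctness and its convergence.

**Preparing the trails.** Shortcut each trail between terminals to a path with the same first and last edges and with distinct interior vertices. The unused edges form an Eulerian subgraph on $S$. Decompose it into simple cycles.

A path is *short at $v$* if $v$ is its only interior vertex. By sparsity, at least $\deg(v)/2$ paths are short at $v$, while at most $\deg(v)/4$ cycles pass through $v$. So each cycle $K$ can choose two of its vertices $x_K,y_K$ and reserve a short path at each, with no path reserved twice.

Now give the vertices of $S$ independent uniform times $\tau_v\in(0,1)$, and give the terminals time $0$. Only the order of the times is used, so a random permutation implements this step. The words *earlier* and *later* will refer to these times.

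Insert each cycle $K$ into its reserved path at $x_K$, unless $x_K$ is the earliest vertex of $K$. In that case insert it at $y_K$. The edges of $G$ are now partitioned into trails corresponding to the edges of the split graph, and

> **(∗)** between two visits of a trail to the same vertex of $S$, the trail visits an earlier vertex.

Let $e$ be an edge with head $v\in S$. Its *parent* is the first edge after $e$ on its trail whose head is earlier than $v$. This exists because the trail ends in $T$.

**Tags.** Each edge will be blank or carry a *tag* $(c,\ell)$, consisting of a color and a number. The *key* of a tagged edge is the pair formed by $\ell$ and the position of the edge on its trail. Keys are compared lexicographically.

For each color $c$, number the terminals by integers below $n$, in a topological order of the given arborescence $c$. If a trail belongs to that arborescence, its last edge gets the tag $(c,\ell)$, where $\ell$ is the number of its head. The other last edges are blank. These tags never change.

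An edge entering $v\in S$ is *offered* the tag of its parent, if the parent has one. Among the edges into $v$ that are offered color $c$, the *winner* is the one that would have the smallest key. Remaining ties are broken by a fixed order. The vertex $v$ is *consistent* if the following hold:

- each winner carries the tag offered to it;
- for each color $c$ not offered at $v$, exactly one non-winning edge into $v$ carries the *fresh* tag $(c,n+\tau_v)$;
- all other edges into $v$ are blank.

For any offers this can be arranged, because $\deg(v)\ge k$.

Initially all edges entering $S$ are blank. In each *step*, every $v\in S$ reads its offers from the previous step and makes itself consistent with them. It leaves a fresh tag on the same edge whenever possible, and places the other fresh tags in a fixed order. A step is in NC. We stop when a step changes nothing.

**Claim 15.** *If all vertices of $S$ are consistent, each color class is an $r$-arborescence.*

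*Proof.* Each vertex other than $r$ has exactly one incoming edge of each color, and $r$ has none. Let $e$ have tag $(c,\ell)$ and tail $u\ne r$. It suffices to show that the edge of color $c$ entering $u$ has a smaller key than $e$.

Follow parents $e=e_0,e_1,\dots,e_j$ until reaching the edge at which this tag originates. All these edges carry $(c,\ell)$, and $e_j$ is either fresh or the last edge of the trail. No vertex between $e_i$ and $e_{i+1}$ on the trail is earlier than the head of $e_i$.

Suppose first that some $e_i$ has a head earlier than $u$. Then $u\in S$, and the first such $e_i$ is the parent of the edge preceding $e$ on the trail. That preceding edge enters $u$ and is offered $(c,\ell)$. So the winner at $u$ has a smaller key than $e$.

Suppose next that no $e_i$ has a head earlier than $u$. If $e_j$ is the last edge, then $u$ is a terminal and starts the trail. Its number in arborescence $c$ is less than $\ell$, as required.

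Otherwise $e_j$ is fresh, with head $w$. By (∗), $w\ne u$, so $\tau_u<\tau_w$. Every tag entering $u$ originates at a terminal, at $u$, or at a vertex earlier than $u$. Its number is therefore at most $n+\tau_u<n+\tau_w=\ell$. ∎

**Claim 16.** *The process stops within $O(\log^2n)$ steps with probability $1-O(n^{-2})$.*

*Proof.* Let $\Delta_i$ be the set of edges whose tags change in step $i$.

*Changes at one vertex.* Suppose that $j$ offers at $v$ change between two consecutive steps. These offers involve at most $2j$ colors. Any other color keeps its edge and its tag, unless it is fresh and is displaced by the winner of an involved color. So at most $4j$ colors are reassigned. Only their new edges and the old edges of the involved colors can change. Thus, for $i\ge2$,

$$|\{e\in\Delta_i: e\text{ enters }v\}|\ \le\ 6\,|\{e\text{ entering }v:\operatorname{parent}(e)\in\Delta_{i-1}\}|. \tag{6}$$

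*Children of an edge.* For an edge $e$ with head $v\in S$, walk backwards from its tail along its trail for as long as the vertices are later than $v$. Let $I(e)$ be the set of these vertices. Every child of $e$ has its head in $I(e)$, and distinct children have distinct heads by (∗).

The vertices of $I(e)$ immediately precede $v$ on the simple path or cycle that contained $e$ before the times were chosen. Therefore

$$\Pr[\,|I(e)|>\ell\mid\tau_v\,]\le(1-\tau_v)^{\ell}.$$

Call $v$ *good* if $n^{-3}\le\tau_v\le1-n^{-3}$ and $|I(e)|\le4\ln n/\tau_v$ for all edges $e$ entering $v$. With probability $1-O(n^{-2})$, all vertices of $S$ are good. Let $\chi_v$ indicate that $v$ and all earlier vertices of $S$ are good.

*Conditioning.* Reveal $\tau_v$, the set of vertices earlier than $v$, and their times. For each cycle through one of these vertices or through $v$, this determines its earliest vertex, and hence where it is inserted. It therefore determines the position, the parent and the set $I(e)$ of each edge $e$ entering any of these vertices or $v$.

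Parents have earlier heads. By induction, the revealed data also determines the tags entering $v$ at every step, and it determines $\chi_v$. The times of the later vertices remain uniform on $(\tau_v,1)$.

*The potential.* Let $\gamma=\lceil96\ln n\rceil+1$ and $\omega(\tau)=((1-\tau)/\tau)^\gamma$. For $\sigma$ uniform on $(\tau,1)$,

$$\mathbb E[\omega(\sigma)]\le\frac{2\tau}{\gamma-1}\,\omega(\tau). \tag{7}$$

For $\tau\le1/2$, this follows by integrating the upper bound $(1-\tau)^\gamma\sigma^{-\gamma}$. For $\tau>1/2$, integrate the upper bound $\tau^{-\gamma}(1-\sigma)^\gamma$ instead.

Define

$$\Phi_i=\sum_{v\in S}\chi_v\,\omega(\tau_v)\,|\{e\in\Delta_i:e\text{ enters }v\}|.$$

We have $\chi_x\le\chi_v$ when $x$ is later than $v$. So the bound on changes at one vertex gives

$$\Phi_i\le6\sum_{e\in\Delta_{i-1}}\chi_{\operatorname{head}(e)}\sum_{x\in I(e)}\omega(\tau_x).$$

Take expectations term by term, conditioning as above on the head of $e$. By (7) and the bound on $|I(e)|$ at good vertices,

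$$\mathbb E[\Phi_i]\le 6\cdot4\ln n\cdot\frac{2}{\gamma-1}\,\mathbb E[\Phi_{i-1}]\le\frac12\,\mathbb E[\Phi_{i-1}].$$

Initially $\Phi_1\le n^{3\gamma+1}$. If all vertices are good and $\Delta_i\ne\emptyset$, then $\Phi_i\ge n^{-3\gamma}$. By Markov's inequality, this event has probability at most $2^{1-i}n^{6\gamma+1}$, which is below $n^{-2}$ for some $i=O(\log^2n)$. ∎

When the process stops, every vertex of $S$ is consistent with the current tags. Claims 15 and 16 thus prove Lemma 14.

*Proof of Theorem 1.* Add edges into $r$ until every vertex is balanced. The graph is now Eulerian and $k$-edge-connected. No $r$-arborescence uses the added edges.

Mark each vertex other than $r$ independently with probability $1/16$. Let $S$ consist of the marked vertices $v$ joined to marked vertices by at most $\deg(v)/2$ edges. The expected number of such edges at $v$ is at most $\deg(v)/8$. So each $v\ne r$ belongs to $S$ with probability at least $3/64$, and $S$ is sparse.

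Split off $S$ by Theorem 3. The split graph is Eulerian, is $k$-edge-connected, and has no more edges than before. Repeat on the split graph. With high probability, only $r$ remains after $O(\log n)$ rounds.

Starting from $k$ empty arborescences, undo the rounds using Lemma 14, with $n$ bounding the size of the first graph throughout. The output can be verified in NC. ∎

### 4.2 Few branchings

We first reduce the in-degrees by the usual matroid intersection; compare [20]. Put $k_v=k-|C(v)|$, and consider two matroids on $E\times[k]$.

- The first is the direct sum, over all colors $c$, of the graphic matroid of $G$ with $R_c$ contracted.
- The second allows each edge at most once, and at most $k_v$ edges entering $v$. It is represented by assigning distinct Vandermonde vectors of dimension $k_v$ to the edges entering $v$, in a separate block for each $v$. All copies of an edge get the same vector.

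By Edmonds' theorem they have a common base of size $\sum_vk_v$, and Lemma 5 finds one. Its edges enter each $v$ exactly $k_v$ times. Inside a non-empty set $X$, its forest of color $c$ has at most $|X\setminus R_c|$ edges, and at most $|X|-1$ if $X\cap R_c=\emptyset$. Subtracting these counts from $\sum_{v\in X}k_v=\sum_c|X\setminus R_c|$ shows that the edges of the base satisfy (1).

We may therefore assume that all in-degrees are at most $k$.

*Proof of Theorem 2.* If there are no edges, (1) says that every vertex is a root of every color, and we are done.

**Choosing vertices.** The total in-degree equals the total out-degree. Hence at least $|V|/(k+1)$ vertices have out-degree at most their in-degree. Each of them has at most $2k$ neighbors. A maximal independent set $S$ among them has size $\Omega(|V|/k^2)$. Put $T=V\setminus S$.

**Splitting them off.** Construct a graph $D$ as follows. Remove the colors from each $v\in S$. Subdivide each edge $e=(v,w)$ leaving $v$ by a vertex $x_e$. For each color $c$ originally in $C(v)$, add a path $w\to y_{e,c}\to x_e$, where $y_{e,c}$ carries the color $c$. This lets $e$ deliver a color for which $v$ is a root.

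Every set $X$ of vertices of $D$ that meets $T$ satisfies $\rho(X)+|C(X)|\ge k$. To see this, let $X'$ consist of $X\cap T$ and those $v\in X\cap S$ whose original colors all occur in $X$. The colors of $X'$ in $G$ all occur in $X$.

Each edge of $G$ entering $X'$ gives a distinct edge of $D$ entering $X$. This is immediate for edges with a tail in $T$. For $e=(v,w)$ with $v\in S\setminus X'$ and $w\in X'$, take

- $(x_e,w)$ if $x_e\notin X$;
- $(v,x_e)$ if $x_e\in X$ and $v\notin X$;
- $(y_{e,c},x_e)$ otherwise, where $c$ is an original color of $v$ missing from $X$.

So (1) for $X'$ gives the required inequality.

Every non-terminal of $D$ has in-degree at least its out-degree. Balance them by adding edges to a new terminal that carries all colors. Apply Lemma 13 with $h=2k+1$, and then delete the new terminal. It has no outgoing edges, so the resulting graph $G'$ on $T$ still satisfies (1). Its in-degrees are at most $k$.

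Each edge $e=(v,w)$ leaving $S$ has had one of two outcomes.

1. It has been paired with an edge $\pi(e)=(u,v)$, producing $(u,w)$ in $G'$. The map $\pi$ is injective.
2. It has added one original color of $v$ to $w$.

**Lifting.** Solve $G'$ recursively, and fix a topological order of each branching. Edges of $G$ within $T$ keep their colors. An edge with outcome 1 takes the color of the edge it produced, if any. For each color that a terminal gained, give that color to one edge with outcome 2 that supplied it.

It remains to supply each $v\in S$ with the colors $c$ outside its original set $C(v)$. If some edge leaving $v$ has color $c$, then it has outcome 1. Choose such an edge $e$ whose head comes first in the order for $c$, and give color $c$ to $\pi(e)$. Different colors choose different edges. Assign the remaining colors to the remaining edges into $v$. There are enough of them, by (1) applied to $\{v\}$.

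Every vertex now has exactly one incoming edge of each color for which it is not a root. To check acyclicity, extend the order for $c$ to $S$. Place $v$ first if $c\in C(v)$. Place it immediately before the head of the chosen edge $e$ if there is one, and last otherwise. Every edge of color $c$ goes forward in this order.

There are $O(k^2\log n)$ levels of recursion, each taking parallel time $k^3\log^{O(1)}n$. ∎

## 5 Applications

*Proof of Corollary 4.*

**Covering by arborescences.** Take $k$ copies of each edge. Give the first copy weight $0$ and the others weight $1$. Find a minimum-weight common base of the two matroids in Section 4.2, with $R_c=\{r\}$ for all $c$.

If a cover exists, it gives a common base using the first copy of every edge. All common bases have the same size, so every minimum-weight one then uses all first copies. Apply Theorem 2 to the edges of the base. The resulting arborescences use all $k(|V|-1)$ of these edges, so their images cover the original graph.

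**Trees on a set of terminals.** Split off the non-terminals by Theorem 3, and pack arborescences in the split graph by Theorem 1. Expand their edges back into trails. This gives $k$ edge-disjoint subgraphs, in each of which $r$ reaches every terminal. Take a shortest-path tree from $r$ in each.

**Undirected graphs.** Replace each edge by two opposite directed edges. The result is Eulerian, so item 2 applies. ∎

Theorem 3 also applies to undirected graphs with even degrees. An Eulerian orientation can be found in NC, and it sends exactly half of each cut in each direction. Splitting the oriented graph therefore preserves the minimum edge-connectivity between terminals in the undirected one.

## 6 Discussion

We have constructed Edmonds' packing in RNC for Eulerian graphs with any number of arborescences, and in NC for arbitrary graphs with polylogarithmically many branchings. We have not obtained polylogarithmic time when the graph and $k$ are both unrestricted.

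Two steps of our method break down there. The splitting in Lemma 11 needs balanced terminals. Moreover, an arbitrary graph may have only about a $1/k$ fraction of vertices whose out-degree is at most their in-degree, and these are the only vertices we can remove. It also remains open whether Lemma 14, and with it Theorem 1, can be derandomized.
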